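# SELF-OPTIMIZING ADAPTIVE CONTROL OF PARTIALLY OBSERVED DIFFUSIONS WITH UNOBSERVED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ergodic control problem is studied for a nondegenerate diffusion with unknown Lipschitz coefficients on a compact manifold. The control is bounded and enters the drift affinely. The state is seen only through a sensor that is read at Poisson times, and the incurred cost is not observed. A system is called separated if its sensor, transported by the flows of the control vector fields, generates the Borel σ-algebra. Two separated systems with the same input-output law are shown to be diffeomorphic. For additive control on a torus and a known sensor, a strategy that is self-optimizing for all drifts and diffusion matrices exists for every cost if and only if the sensor has no nonzero period. Finally, the rate of learning is determined on a torus of dimension $n\ge2$, for the identity diffusion matrix and a drift in the unit ball of $C^s$, $s\ge 2n+6$. If the state is seen exactly in an open subset of a proper slab and is not seen elsewhere, then the minimax regret after $N$ readings, for the least favorable cost, is $N(\log N)^{-(s+1)+o(1)}$.

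**Key words.** adaptive control, ergodic control, partial observations, controlled diffusions, identifiability, minimax regret

**AMS subject classifications.** 93E35, 93C40, 93B15, 60J60, 35R30

## 1. Introduction

In a partially observed control problem the running cost is a function of the hidden state. If the dynamics are also unknown, then the controller cannot compare strategies by the costs that they have incurred. It must infer the hidden dynamics from the sensor, and for this reason the sensor is usually assumed to be invertible in some sense.

Duncan, Pasik-Duncan, and Stettner [4] treat such a problem for a discrete time process with the mixed observation structure of [14]. The state is seen exactly in a recurrent set $\Gamma$ and through noise elsewhere. They obtain an almost self-optimizing control when the parameter set is compact and the noise kernel outside $\Gamma$ satisfies an injectivity condition, their (A5). The comparison is with a fixed compact family of continuous functions of the filter, and no rate is given.

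In this paper it is shown that for a diffusion the control can take the place of the injectivity. The state space is compact, the control enters the drift affinely, and the sensor is read at Poisson times. In this setting there are three results.

* The input-output law determines a separated system, including its state space and sensor, up to a diffeomorphism among separated systems (Theorem 1).
* If the sensor and the control vector fields are known and separated, then one strategy attains the optimal cost over all strategies, for all Lipschitz drifts and nondegenerate Lipschitz diffusion matrices (Theorem 2). For additive control on a torus this is possible for every cost exactly when the sensor has no nonzero period (Theorem 3). One very noisy bit at each reading can therefore suffice.
* For mixed observations on a torus, with additive control, the identity diffusion matrix, and a drift in the unit ball of $C^s$, $s\ge2n+6$, the regret is at most $N(\log N)^{-(s+1)+o(1)}$, however small the open set $\Gamma$ is. The exponent $s+1$ is optimal if $n\ge2$, $\Gamma$ lies in a proper slab, and the sensor is uninformative outside $\Gamma$ (Theorem 4).

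The method is based on the analytic dependence of the transition operators on the value of the control. Experiments with bounded controls thereby determine the outcomes of experiments with arbitrarily large controls. In the limit these move the state instantaneously, which has the same effect as moving the sensor. For the rate, the analytic continuation is replaced by an explicit polynomial in the resolvents of the controlled generators.

For finite partially observed models, learning is possible without identifiability if the rewards are observed and the model is connected [5]. Regret bounds and parameter recovery are obtained in [12, 17, 18] under rank conditions on the one-step or multistep observation matrices. Theorem 1 is a stochastic counterpart of Sussmann's uniqueness theorem for deterministic minimal realizations [15]; see [16] for the existence of stochastic realizations. Without a control in the coefficients, an elliptic operator is recovered from data in an open set, up to the natural gauge, in [6, 13] for symmetric operators. Nonsymmetric operators are treated in [9] from boundary data under a geometric condition. In [19] an optimal control for a heat equation with an unknown potential is learned from a noisy experiment.

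Several ideas used below are classical. These are the approximation of flows by large controls (e.g., [8]), forcing [2], and the use of positivity of the transition densities to bound relative values [7, 11]. Logarithmic rates caused by oscillating perturbations are known for the Calderón problem [1, 10].

The models are as follows.

**Model A: A diffusion on a compact manifold.** Let $M$ be a compact, connected, smooth manifold without boundary, with a smooth positive probability measure $m$. Let $U\subset\mathbb R^q$ be compact and contain $e_0=0$ and the unit vectors $e_1,\dots,e_q$. Under the control value $v\in U$ the state $X$ has the generator

$$L_v=L+\sum_{i=1}^q v_ig_i .\tag{1}$$

Here $L$ is a uniformly elliptic second order operator with Lipschitz coefficients and $L1=0$, and the $g_i$ are Lipschitz vector fields. The *sensor* is an arbitrary Borel kernel $r$ from $M$ to a Polish space $\mathcal Y$. A *system* is a collection $\alpha=(M,L,(g_i),r)$.

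Let $T_0=0$, and let $T_1<T_2<\cdots$ be the points of an independent Poisson process of rate one. At time $T_i$, $i\ge1$, the controller receives $Y_i$, whose conditional law is $r(X(T_i),\cdot)$. A *strategy* selects the control on $[T_i,T_{i+1})$ as a Borel function of time, of $(T_j,Y_j)_{j\le i}$, and possibly of an independent random variable. The cost is a known Borel function $c:M\times U\to[0,1]$, and

$$J_N^{\alpha,\pi}(x)=E_x^{\alpha,\pi}\int_0^{T_N}c(X(t),v(t))\,dt .$$

The sensor is called *mixed* if $\mathcal Y$ contains a nonempty open set $\Gamma\subset M$ such that $r(x,\cdot)=\delta_x$ for $x\in\Gamma$ and $r(x,\Gamma)=0$ for $x\notin\Gamma$.

**Model B: Additive control on a torus.** This is Model A with $M=\mathbb R^n/2\pi\mathbb Z^n$, $m$ uniform, $q=n$, and $g_i=\kappa\partial_i$. The constant $\kappa>0$ is known and may be arbitrarily small.

Some standard facts are now recorded. For a Borel function $u:\mathbb R_+\to U$ let $P_t^u$ be the transition kernel from time $0$ to time $t$. The operator (1) can be written in divergence form with a bounded drift, so the Nash–Aronson estimates [3] apply. For $t$ in a compact subset of $(0,\infty)$, the kernel $P^u_t(x,dy)$ has a density that is Hölder continuous in $(x,y)$ and is bounded above and below by positive constants. These constants depend on the coefficients only through their ellipticity and Lipschitz bounds, and they do not depend on $u$. By the Chapman–Kolmogorov equation the upper and lower bounds for $t=1$ hold for all $t\ge1$. Thus there is an $H$ such that

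$$P_t^u(x,\cdot)\le H P_t^u(x',\cdot)\qquad\text{for all } t\ge1,\ x,x',u.\tag{2}$$

For two systems on $M$ let

$$d(\alpha,\beta)=\sup_{x,u}\int_0^\infty e^{-t}\sup_B|P_t^{\alpha,u}(x,B)-P_t^{\beta,u}(x,B)|\,dt .$$

If the coefficients of $\alpha_j$ converge uniformly to those of $\alpha$, with common ellipticity and Lipschitz bounds, then $d(\alpha_j,\alpha)\to0$. Indeed, Gronwall's inequality gives weak convergence uniformly in $(x,u)$, and the densities are equicontinuous.

By (2), the sampled chain with $v=0$ satisfies Doeblin's condition with the constant $1/(eH)$. It therefore converges geometrically to the invariant measure $\nu^\alpha$ of $L$, and $\nu^\alpha$ is continuous in variation norm with respect to $d$. The density of $\nu^\alpha$ is bounded above and below.

## 2. A family of almost optimal controls

In this section the optimal cost is identified, and strategies are constructed whose loss under an error in the model is linear in that error. No assumption on the sensor is needed.

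**Proposition 1.** *Let $\alpha$ satisfy (2). There are a number $\lambda(\alpha)$ and a constant $C_H$, depending only on $H$, with the following properties.*

*(i) $J_N^{\alpha,\pi}(x)\ge N\lambda(\alpha)-C_H$ for all $N,\pi,x$.*

*(ii) For each $N$ there is a strategy $\pi_N(\alpha)$ such that, for every $x$ and every system $\beta$ with the same state space and sensor,*

$$J_N^{\beta,\pi_N(\alpha)}(x)\le N\lambda(\alpha)+C_H\bigl(1+Nd(\alpha,\beta)\bigr).\tag{3}$$

*Proof.* It suffices to consider nonrandomized strategies. Let $V_N=\inf_{\pi,x}J_N^{\alpha,\pi}(x)$. Then $V_N\le V_{N+1}\le V_N+1$, and conditioning at $T_N$ gives $V_{N+N'}\ge V_N+V_{N'}$. Define $\lambda=\lim V_N/N=\sup V_N/N$.

A strategy $\pi$ for $N+1$ sampling intervals consists of a first control function $u$ and of continuations $\pi(t,y)$, which are used if $(T_1,Y_1)=(t,y)$. Write

$$J^\pi_{N+1}(x)-V_N=J_1^\pi(x)+A^\pi(x)+B^\pi(x),\tag{4}$$

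where $A^\pi(x)$ and $B^\pi(x)$ are the integrals of $J_N^{\pi(t,y)}(x')-V_N$ with respect to $e^{-t}dt\,P_t^u(x,dx')\,r(x',dy)$ over $t<1$ and $t\ge1$, respectively. The integrand is nonnegative, so (2) gives $\sup B^\pi\le H\inf B^\pi$.

Choose $\pi$ such that (4) is at most $2$ at some point. Then $B^\pi\le2H$ everywhere. Form a new strategy by repeating $u$ on each sampling interval until an interval of length $t\ge1$ occurs, and then following $\pi(t,y)$ for $N$ intervals. The repetitions have mean total duration $e$, and the continuation has mean cost at most $V_N+2eH$. Stopping after $N+1$ intervals gives a strategy $\tilde\pi$ with

$$\sup_xJ^{\tilde\pi}_{N+1}(x)\le V_N+C_0,\qquad C_0=e(1+2H).\tag{5}$$

Repeated use of $\tilde\pi$ shows that $(N+1)\lambda\le V_N+C_0$, which verifies (i).

Let $C_1=e(1+H(C_0+1))$. Call the empty strategy *good*. Call a strategy for $N\ge1$ intervals good if $\sup_xJ^\pi_N(x)\le V_N+C_1$ and all of its continuations are good. It is shown by induction that, for each initial law $\mu$, the infimum of $\mu(J_N^\pi)$ is unchanged when $\pi$ is required to be good.

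Assume this for $N$. The functions $J^\pi_N$ are continuous, so there is a sequence of good strategies whose costs are uniformly dense among the costs of all good strategies. Given $\mu$ and $0<\varepsilon\le1/2$, take $\pi$ that is $\varepsilon$-optimal for $\mu$ and $N+1$ intervals. Replace each $\pi(t,y)$ by the first member of the sequence that is $\varepsilon$-optimal for the conditional law of $X(T_1)$ given $(T_1,Y_1)=(t,y)$. This choice is Borel measurable, and the resulting strategy $\pi'$ is $2\varepsilon$-optimal for $\mu$. By (4) and (5), $\mu(B^{\pi'})\le C_0+1$. Hence

$$J^{\pi'}_{N+1}(x)-V_N\le1+(1-e^{-1})C_1+H(C_0+1)=C_1 ,$$

so $\pi'$ is good. This completes the induction.

Let $\pi_N(\alpha)$ be any good strategy. Change the dynamics from $\alpha$ to $\beta$ on one sampling interval at a time, beginning with the first. At each change the mean cost on that interval varies by at most $d(\alpha,\beta)$. The remaining cost is still computed under $\alpha$ and has oscillation at most $C_1$, so its mean varies by at most $C_1d(\alpha,\beta)$. Since $V_N\le N\lambda$, the inequality (3) follows. □

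If both systems satisfy (2), then (i) and (ii) imply that

$$|\lambda(\alpha)-\lambda(\beta)|\le C_H\,d(\alpha,\beta).\tag{6}$$

Apply the martingale law of large numbers to blocks of $N$ intervals, use (i), and let $N\to\infty$. It follows that for every strategy and initial law

$$\liminf_{t\to\infty}\frac1t\int_0^tc(X(\tau),v(\tau))\,d\tau\ge\lambda(\alpha)\quad\text{a.s.}\tag{7}$$

A strategy is called *self-optimizing* for $\alpha$ if these averages converge almost surely to $\lambda(\alpha)$ for every initial law.

## 3. The observation laws for different parameters

Let $\mathcal G$ be the group of bi-Lipschitz maps of $M$ generated by the flows $\exp(tg_i)$, $t\in\mathbb R$. A system is *separated* if the functions

$$x\mapsto r(\psi(x),B),\qquad\psi\in\mathcal G,\quad B\subset\mathcal Y\text{ Borel},\tag{8}$$

generate the Borel σ-algebra of $M$ up to $m$-null sets. This condition does not involve $L$.

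Two systems with the same $U$ and $\mathcal Y$ are *equivalent* if, started from their invariant measures $\nu$ and $\nu'$, they give the same law to $(T_i,Y_i)_{i\ge1}$ under each *test control*. A test control is a deterministic step function with values in $\{e_0,\dots,e_q\}$ and finitely many jumps, all at rational times.

For any $v\in\mathbb R^q$, whether or not $v\in U$, let $P^v_t=\exp(tL_v)$.

**Proposition 2.** *Let $\alpha$ and $\alpha'$ be equivalent. Suppose that each of $A_1,\dots,A_l$ is an operator $P_t^v$ with $v\in\mathbb R^q$, a multiplication by some $r(\cdot,B)$, or a composition with some $\exp(tg_i)$. Let $A_1',\dots,A_l'$ be the corresponding operators for $\alpha'$. Then*

$$\nu(A_1\cdots A_l1)=\nu'(A'_1\cdots A'_l1).\tag{9}$$

*Proof.* All operators are considered on $L^2(m)$. The operators $L_v$ have the common domain $W^{2,2}$ and generate strongly continuous semigroups. Integration by parts gives

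$$\langle L\varphi,\varphi\rangle\le C\|\varphi\|^2,\qquad|\langle g_i\varphi,\varphi\rangle|\le C\|\varphi\|^2\tag{10}$$

for real $\varphi$. If (9) holds for all products from some class of operators, then it remains true when strong limits of sequences of such products, taken in both systems, are added to the class.

The vector $(T_1,\dots,T_j)$ has a positive density on $\{0<t_1<\dots<t_j\}$. Thus, for every test control, the moments $E\prod_ir(X(t_i),B_i)$ agree in the two systems for almost all $(t_i)$. By strong continuity, (9) holds for all products of multiplications and of operators $P_t^{e_i}$, $t\ge0$.

By (10) and the Trotter product formula, the operators $P^v_t$ can be added for $v$ in the simplex with vertices $e_0,\dots,e_q$. Since $\|g_iP^0_t\|\le Ct^{-1/2}$ for $t\le1$, the perturbation series for $P^v_t$ converges for all $v\in\mathbb C^q$ and is entire in $v$. Analytic continuation in one factor at a time extends (9) to all $v\in\mathbb R^q$.

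In particular, the operators

$$\exp(\varepsilon L+tg_i)=P_\varepsilon^{(t/\varepsilon)e_i},\qquad 0<\varepsilon\le1,$$

are allowed. By (10) they are bounded uniformly in $\varepsilon$. For continuous $\varphi$, the small noise limit gives $\exp(\varepsilon L+tg_i)\varphi\to\varphi\circ\exp(tg_i)$ uniformly as $\varepsilon\to0$. Hence these operators converge strongly to the composition with the flow. □

**Theorem 1.** *Let $\alpha$ and $\alpha'$ be equivalent, separated systems of Model A, possibly with different state spaces and sensors. There is a $C^1$ diffeomorphism $\Phi:M\to M'$ such that*

$$P^v_t(\varphi\circ\Phi)=(P'^{\,v}_t\varphi)\circ\Phi,\qquad \Phi\circ\exp(tg_i)=\exp(tg_i')\circ\Phi$$

*for all $v,t,i$ and $\varphi\in C(M')$, and $r'(\Phi(x),\cdot)=r(x,\cdot)$ for almost all $x$.*

*Proof.* Index the functions (8) by the set $B$ and by the finite sequence of flows that defines $\psi$, so that each one has a counterpart for $\alpha'$. Multiplication by such a function is a multiplication by $r(\cdot,B)$ conjugated by compositions with flows. It is therefore allowed in (9). The two families of bounded functions thus have the same mixed moments, and hence the same joint laws, under $\nu$ and $\nu'$.

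For corresponding countable subfamilies $Z,Z'$ and a Borel function $F$, define $\Lambda F(Z')=F(Z)$. Since both systems are separated, $\Lambda$ is a unitary map of $L^2(\nu')$ onto $L^2(\nu)$. It restricts to an isometric algebra isomorphism of the $L^\infty$ spaces.

If $F_1,F_2$ are polynomials, then (9) gives

$$\nu\bigl(F_1(Z)\,P^v_tF_2(Z)\bigr)=\nu'\bigl(F_1(Z')\,P'^{\,v}_tF_2(Z')\bigr).$$

Such polynomials are dense in $L^2$, so $P_t^v\Lambda=\Lambda P'^{\,v}_t$. In the same way $\Lambda$ intertwines the compositions with the flows.

The space $C(M)$ is the closure in $L^\infty$ of $\bigcup_{t>0}P^0_tL^\infty$, and likewise for $M'$. Thus $\Lambda$ is an algebra isomorphism of $C(M')$ onto $C(M)$, so $\Lambda\varphi=\varphi\circ\Phi$ for a homeomorphism $\Phi$. This map carries $\nu$ to $\nu'$, so the formula extends to $L^2$. All of the asserted identities follow.

Finally, $\Lambda$ preserves the domains of the generators on the spaces of continuous functions. These domains contain $C^\infty$. By elliptic regularity they are contained in $W^{2,p}$ for all $p<\infty$, and hence in $C^1$. Therefore $\Phi$ and $\Phi^{-1}$ are $C^1$. □

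The diffeomorphism can be removed in each of the following cases.

(C1) The manifold, the sensor, and the $g_i$ are known and satisfy the separation condition. The parameter set $\mathcal A$ consists of all systems with these data.

(C2) The manifold, the sensor, and the second order coefficients of $L$ are known. The sensor is mixed and these coefficients are smooth. The set $\mathcal A$ consists of all systems with these data, and for the true system $\bigcup_{\psi\in\mathcal G}\psi^{-1}(\Gamma)$ has full measure.

In (C2) both the drift and the action of the control are unknown, as in Model II of [4]. The last condition holds for every $\Gamma$ if the $g_i$ are smooth and bracket generating. It also holds for a single constant field with dense orbits on a torus.

**Proposition 3.** *In either case, the true system $\alpha$ is the only member of $\mathcal A$ that is equivalent to $\alpha$.*

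*Proof.* Let $\alpha'\in\mathcal A$ be equivalent to $\alpha$. In case (C1) the map $\Lambda$ fixes all polynomials in the functions (8). It is therefore the identity, and $L=L'$.

In case (C2), $r(\psi(x),B)=1_B(\psi(x))$ for $B\subset\Gamma$. Countably many of the open sets $\psi^{-1}(\Gamma)$ cover almost all of $M$, so $\alpha$ is separated. The equality of joint laws in the proof of Theorem 1 did not use separation. It shows that the corresponding sets for $\alpha'$ also cover almost all of $M$, so $\alpha'$ is separated as well.

The map $\Phi$ of Theorem 1 preserves the form $L(\varphi^2)-2\varphi L\varphi$. Thus it is an isometry of the Riemannian metric defined by the second order coefficients. It also preserves the sensor, so it fixes $\Gamma$ pointwise. An isometry of a connected manifold that fixes an open set is the identity. □

In Model B a point $a\in M$ is called a *period* of the sensor if $r(x+a,\cdot)=r(x,\cdot)$ for almost all $x$.

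**Lemma 1.** *A system of Model B whose sensor has no nonzero period is separated.*

*Proof.* The square integrable functions that are measurable with respect to the family (8) form a closed, translation invariant space. This space is spanned by the characters that it contains, and these form a subgroup of $\mathbb Z^n$. If the subgroup is proper, then some $a\ne0$ annihilates it. Each $r(\cdot,B)$ is then invariant under translation by $a$, so $a$ is a period. □

## 4. Self-optimal adaptive strategies

**Theorem 2.** *For Model A in case (C1) or (C2), and for each cost, there is one strategy that is self-optimizing for every true system allowed in that case.*

*Proof.* Let $\mathcal A_l$ consist of the members of $\mathcal A$ whose coefficients, in a fixed finite atlas, have Lipschitz norms at most $l$ and ellipticity at least $1/l$. These sets increase to $\mathcal A$ and are compact for uniform convergence. Fix a dense sequence in each of them.

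An *experiment* is a test control together with an event from a fixed countable generating algebra of cylinder events for $(T_i,Y_i)_{i\ge1}$. Enumerate the experiments so that the $j$th uses at most $j$ sampling intervals. Let $\Theta_j(\beta)$ be the probability of the $j$th event when $\beta$ starts from $\nu^\beta$. Each $\Theta_j$ is continuous on each $\mathcal A_l$. If $\Theta_j(\beta)=\Theta_j(\alpha)$ for all $j$, then $\beta$ is equivalent to $\alpha$.

The strategy proceeds in stages. Stage $i$ has three parts.

1. Each of the first $i$ experiments is performed $i$ times, each time after $i$ sampling intervals with $v=0$. This takes at most $2i^3$ intervals and gives empirical frequencies $\hat\Theta_{ij}$.
2. The least $l$ is found for which some member $\beta$ of the $l$th dense sequence satisfies $\max_{j\le i}|\Theta_j(\beta)-\hat\Theta_{ij}|<2i^{-1/3}$. The first such member is the estimate $\hat\alpha_i$. If there is none, a fixed system is used.
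3. The strategy $\pi_{i^4}(\hat\alpha_i)$ is applied for $i^4$ intervals.

Let the true system $\alpha$ belong to $\mathcal A_l$. Given the past before its waiting period, the probability of the event in a trial of experiment $j$ differs from $\Theta_j(\alpha)$ by a quantity that is exponentially small in $i$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely

$$\max_{j\le i}|\hat\Theta_{ij}-\Theta_j(\alpha)|\le i^{-1/3}$$

for all large $i$. For these $i$ the estimate belongs to $\mathcal A_l$, and every limit point of $(\hat\alpha_i)$ is equivalent to $\alpha$. By Proposition 3 and compactness, $\hat\alpha_i\to\alpha$. Hence $d(\hat\alpha_i,\alpha)\to0$.

By (3) and (6), the conditional mean cost of the third part of stage $i$ is at most $i^4(\lambda(\alpha)+o(1))$. The second moment of this cost is $O(i^8)$, and $\sum i^8/i^{10}<\infty$. By the martingale law of large numbers, the third parts of the first $i$ stages cost at most $(\lambda(\alpha)+o(1))\,i^5/5$ almost surely. These stages have total duration $(1+o(1))\,i^5/5$, of which the experiments take $O(i^4)$. Together with (7), this proves the theorem. □

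For Model B the condition on the sensor cannot be weakened, even if only almost self-optimality for two parameter values is required.

**Theorem 3.** *For Model B with a known sensor the following are equivalent.*

*(i) The sensor has no nonzero period.*

*(ii) For each cost there is a strategy that is self-optimizing for every operator $L$ allowed in the model.*

*(iii) For each continuous cost, each $\varepsilon>0$, and each pair of operators $\frac12\Delta+b\cdot\nabla$ with smooth $b$, there is a strategy whose upper limiting average cost, from the initial law $m$, is almost surely at most $\lambda+\varepsilon$ for each of the two systems.*

*Proof.* Lemma 1 and Theorem 2 show that (i) implies (ii), and (ii) implies (iii).

Let $a\neq0$ be a period. Choose a continuous cost that vanishes exactly at $(0,e_0)$ and $(a,e_1)$. By compactness there is an $\varepsilon>0$ such that

$$c(x,v)+c(x+a,v)\ge4\varepsilon\quad\text{for all }x,v.\tag{11}$$

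Let $\alpha$ have the drift $b_i(x)=-\rho\sin x_i$, and let $\alpha'$ have the drift $b(x-a)$.

Under the constant control $e_0$ or $e_1$, the coordinates of $\alpha$ are independent diffusions on the circle. The invariant density of the $i$th one is proportional to

$$e^{2\rho\cos x}\int_x^{x+2\pi}e^{-2\rho\cos y-2\kappa v_i(y-x)}\,dy .$$

The integral varies with $x$ by at most the factor $e^{4\pi\kappa}$. Thus the invariant law converges to $\delta_0$ as $\rho\to\infty$. Using $e_0$ for $\alpha$ and $e_1$ for $\alpha'$ in (7) shows that $\lambda(\alpha),\lambda(\alpha')<\varepsilon$ for large $\rho$.

Since $a$ is a period and $X(T_i)$ has a density, any strategy can be run for both systems on one probability space with $X'=X+a$ and the same observations and controls. By (11) the two average costs have sum at least $4\varepsilon$. Thus (iii) fails. □

For example, (i) holds if $\mathcal Y=\{0,1\}$ and $r(x,\{1\})$ is $0.51$ on a small ball and $0.5$ elsewhere. This sensor determines the entire drift and diffusion matrix.

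## 5. The rate of adaptation for mixed observations

In this section Model B is considered with a mixed sensor and

$$L=\tfrac12\Delta+b\cdot\nabla,\qquad b\in\mathcal B=\{b:\|b\|_{C^s}\le1\},$$

where $s\ge2n+6$ is an integer. A system is identified with its drift, and Fourier coefficients are denoted by $\hat b(\xi)$. The minimax regret is

$$\mathcal R_N=\sup_c\ \inf_\pi\ \sup_{b\in\mathcal B,\ x\in M}\bigl(J_N^{b,\pi}(x)-N\lambda(b)\bigr).$$

Constants may depend on $n,s,\kappa,U,\Gamma$ and on the number $\eta$ below. They do not depend on $b$, $c$, $N$, $k$, or $K$.

The first lemma shows that the high frequencies of the drift have little effect on the control problem.

**Lemma 2.** *If $b,b'\in\mathcal B$, $\delta=b-b'$, and $K\ge2$, then*

$$d(b,b')\le C\sum_{|\xi|\le K}|\hat\delta(\xi)|+CK^{-s-1}\log K .$$

*Proof.* Write $\delta=\delta_0+\delta_1$, where $\delta_0$ is obtained by a smooth frequency cutoff at scale $K$ that is one for $|\xi|\le K/2$ and zero for $|\xi|\ge K$. Then $\|\delta_0\|_\infty\le\sum_{|\xi|\le K}|\hat\delta(\xi)|$. A dyadic decomposition shows that $\|\delta_1\|_\infty\le CK^{-s}$, and that each component of $\delta_1$ is the divergence of a field bounded by $CK^{-s-1}$.

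Fix $x,u,t$ and $|\varphi|\le1$. Let $p_\tau$ be the density of $X(\tau)$ under $b$, and let $\varphi_\tau(y)=E^{b'}[\varphi(X(t))\mid X(\tau)=y]$. Duhamel's formula gives

$$P^{b,u}_t\varphi(x)-P^{b',u}_t\varphi(x)=\int_0^t\!\int p_\tau\,\delta\cdot\nabla\varphi_\tau\,dm\,d\tau .$$

Let $\theta=\min(t-\tau,1)$. The spatial derivatives of the drifts are bounded uniformly in $u$, so the usual parabolic estimates give

$$\|\nabla\varphi_\tau\|_\infty\le C\theta^{-1/2},\qquad\|\nabla^2\varphi_\tau\|_\infty\le C\theta^{-1},\qquad\|\nabla p_\tau\|_1\le C\min(\tau,1)^{-1/2}.$$

The contribution of $\delta_0$ is at most $C(1+t)\|\delta_0\|_\infty$. The contribution of $\delta_1$ for $t-\tau\le K^{-2}$ is at most $CK^{-s-1}$. For the other values of $\tau$, an integration by parts bounds the inner integral for $\delta_1$ by

$$CK^{-s-1}\bigl(\theta^{-1}+\theta^{-1/2}\min(\tau,1)^{-1/2}\bigr).$$

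Integration in $\tau$, and then with respect to $e^{-t}dt$, completes the proof. □

The low frequencies are recovered by a quantitative form of Proposition 2. Fix $0<\eta\le1/4$. For large $k$ let

$$K=k^{1-\eta},\qquad h=k^{-2},\qquad\sigma=s-\tfrac{n+1}2,\qquad R_j=(1-hL_{e_j})^{-1},\quad j=0,\dots,n .$$

The operator $R_j$ is the transition operator obtained by holding the control $e_j$ for an exponential time of mean $h$. Fix an integer $p\ge\sigma/\eta$, let $\omega(z)=\sum_{l<p}(1-z)^l$, and set

$$\Pi_j=R_j\,\omega(R_j)=1-(1-R_j)^p .$$

For $j=1,\dots,n$ define

$$D_j=\Pi_j\partial_j\Pi_0=\frac{\omega(R_j)(R_j-R_0)\,\omega(R_0)}{\kappa h},\qquad A=L\Pi_0=\frac{(R_0-1)\,\omega(R_0)}h .\tag{12}$$

The second expression in each case follows from the resolvent identity. Let $e_*$ be the Taylor polynomial of the exponential of degree $\lceil C_2k\rceil$, where the constant $C_2$ is chosen in the next proof. For $a\in[0,2\pi]^n$ let

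$$S_a=e_*(a\cdot D)\,A\,e_*(-a\cdot D).$$

Expanding by means of (12) gives

$$S_a=\sum_{\mathbf j}\gamma_{\mathbf j}R_{j_1}\cdots R_{j_l},\qquad l\le Ck,\qquad\sum_{\mathbf j}|\gamma_{\mathbf j}|\le e^{Ck\log k},\tag{13}$$

where the coefficients do not depend on $b$. Thus $S_a$ involves only admissible controls. The next result shows that it nevertheless approximates the generator with the translated drift.

**Proposition 4.** *Let $f,\chi\in C^\infty(M)$ be fixed. For large $k$, all $b\in\mathcal B$, $a\in[0,2\pi]^n$, and $\xi\in\mathbb Z^n$ with $|\xi|\le K$,*

$$\Bigl|\int\chi(x)e^{-i\xi\cdot x}\Bigl(S_af(x)-\tfrac12\Delta f(x)-b(x+a)\cdot\nabla f(x)\Bigr)m(dx)\Bigr|\le Ck^3K^{-2\sigma}.\tag{14}$$

*Proof.* Let $w(\xi)=(1+(|\xi|-K)_+)^\sigma$, and let $\mathcal H_\pm$ be the mutually dual spaces with the norms $\|w^{\pm1}\hat\varphi\|_{\ell^2}$. Write $T=O(k^l)$ if $T$ has norm at most $Ck^l$ on both spaces. The weight satisfies

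$$w(\xi+\zeta)\le w(\xi)(1+|\zeta|)^\sigma .\tag{15}$$

By the Cauchy–Schwarz inequality, $\sum_\zeta|\hat b(\zeta)|(1+|\zeta|)^\sigma\le C$. Hence multiplication by $b$ is $O(1)$.

*Bounds on the operators.* The multiplier $R=(1-h\Delta/2)^{-1}$ satisfies $\partial_iR=O(k)$. A Neumann series therefore gives

$$R_j=R\bigl(1-h(b+\kappa e_j)\cdot\nabla R\bigr)^{-1}=R\bigl(1+O(k^{-1})\bigr).\tag{16}$$

Consequently $\Pi_j=R(\omega(R)+O(k^{-1}))$, $\partial_j\Pi_0=O(k)$, $A=O(k^2)$, and

$$D_j=(R\,\omega(R))^2\partial_j+O(1).$$

The first term is a purely imaginary multiplier of size $O(k)$, so it generates a unitary group on both spaces. It follows that $D_j=O(k)$ and that $\exp(\theta a\cdot D)=O(1)$ for $|\theta|\le1$. If $C_2$ is large enough, then

$$e_*(\pm a\cdot D)-\exp(\pm a\cdot D)=O(e^{-k}).$$

It therefore suffices to verify (14) with $\exp$ in place of $e_*$.

*Removal of the cutoffs.* Write $T\approx_lT'$ if $T-T'$ has norm at most $Ck^lK^{-2\sigma}$ from $\mathcal H_+$ to $\mathcal H_-$. Multiplying such a relation on either side by an operator that is $O(k^{l'})$ replaces $l$ by $l+l'$.

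Let $Q$ be the projection on the frequencies $|\xi|\le2K$. Since $w\ge K^\sigma$ on the other frequencies, $Q\approx_01$. By (16), $1-R_j=B_1+B_2$, where

$$B_1=(1-R)Q+O(k^{-1})=O(k^{-2\eta}),\qquad B_2=(1-R)(1-Q)\approx_00 .$$

Furthermore,

$$(1-R_j)^p=B_1^p+\sum_{l<p}(1-R_j)^lB_2B_1^{p-1-l},$$

and $k^{-2\eta p}\le K^{-2\sigma}$. Thus $\Pi_j\approx_01\approx_0Q$. Using $Q\partial_j=O(k)$ and $LQ=O(k^2)$, it follows that

$$D_j\approx_1Q\partial_j\Pi_0\approx_1Q\partial_j,\qquad A\approx_2AQ=\Pi_0LQ\approx_2LQ .$$

Let $\tau_a\varphi(x)=\varphi(x+a)$. Duhamel's formula and the bound on the exponentials give

$$\exp(\pm a\cdot D)\approx_1\exp(\pm Q\,a\cdot\nabla)=\tau_{\pm a}Q+1-Q\approx_0\tau_{\pm a}.$$

Therefore

$$\exp(a\cdot D)\,A\exp(-a\cdot D)\approx_3\tau_aLQ\tau_{-a}.$$

By (15), the norms of $f$ and $\chi e^{-i\xi\cdot x}$ in $\mathcal H_+$ are bounded uniformly for $|\xi|\le K$. Since $f$ is smooth, $\|L(1-Q)\tau_{-a}f\|_2\le CK^{-2\sigma}$. Finally, $\tau_aL\tau_{-a}=\frac12\Delta+b(\cdot+a)\cdot\nabla$. These facts give (14). □

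**Proposition 5.** *Let $N$ be large and $k=(\log N)^{1-\eta}$. There is a procedure that uses a mean number of at most $C\sqrt N$ sampling intervals and produces an estimate $b^*$, in a fixed finite subset of $\mathcal B$, such that*

$$E\,d(b^*,b)\le CK^{-s-1}\log K$$

*for all $b\in\mathcal B$ and all initial states.*

*Proof.* Let $\Gamma_0$ be a small open cube with closure in $\Gamma$. Choose $f_j\in C_c^\infty(\Gamma)$ equal to the coordinate $x_j$ on $\Gamma_0$. Choose finitely many points $a$ and functions $\chi_a\in C_c^\infty(\Gamma_0)$ with $\sum_a\chi_a(x-a)=1$. Let $G_{a,j}=S_af_j$. By Proposition 4, for $|\xi|\le K$,

$$\Bigl|\hat b_j(\xi)-\sum_ae^{-i\xi\cdot a}\int\chi_ae^{-i\xi\cdot x}G_{a,j}\,dm\Bigr|\le Ck^3K^{-2\sigma}.\tag{17}$$

It remains to estimate each function $G=S_af$, $f=f_j$, on $\Gamma_0$.

Suppose that the state $x\in\Gamma_0$ has just been observed, and let $(j_1,\dots,j_l)$ be a word in (13). Apply $e_{j_1},\dots,e_{j_{l-1}}$ successively for independent exponential times of mean $h$, whose sum is denoted by $\zeta$, and then hold $e_{j_l}$. If the next reading occurs after a time $t$, let

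$$Z=1_{\{t>\zeta\}}\,h^{-1}e^{t-(t-\zeta)/h}f(X(t)).$$

This variable is observed because $f$ is supported in $\Gamma$. Since $t$ has the density $e^{-t}$,

$$EZ=R_{j_1}\cdots R_{j_l}f(x),\qquad EZ^2\le Ch^{-1}Ee^\zeta\le Ck^2(1-h)^{-Ck}\le Ck^2 .$$

For the empty word let $Z=f(x)$.

Now choose the word at random with probabilities proportional to $|\gamma_{\mathbf j}|$, and multiply $Z$ by the sign of its coefficient and by $\sum|\gamma_{\mathbf j}|$. This gives an unbiased measurement of $G(x)$ with second moment at most $e^{Ck\log k}=N^{o(1)}$. The Lipschitz constant of $G$ is also at most $N^{o(1)}$. Indeed, each $R_j$ is a contraction on $L^\infty$, and the series in (16) gives $\|\nabla R_j\varphi\|_\infty\le Ck\|\varphi\|_\infty$.

Divide $\Gamma_0$ into $\ell^n$ congruent cells, where $\ell=\lceil N^{1/(4n+4)}\rceil$. For each $(a,j)$ and each cell, repeat the following $\ell^2$ times: use $v=0$ until a reading falls in the cell, and then make one measurement. By the lower bound on the transition density, each wait has mean at most $C\ell^n$. The mean total number of intervals is therefore at most $C\ell^{2n+2}\le C\sqrt N$.

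The centered measurements are martingale differences. Thus the average for a cell estimates $G$ at each point of that cell with mean square error at most $N^{o(1)}\ell^{-2}$. Substitution in (17) gives estimates $\beta(\xi)$ such that

$$E\sum_{|\xi|\le K}|\beta(\xi)-\hat b(\xi)|\le CK^n\bigl(k^3K^{-2\sigma}+N^{o(1)}\ell^{-1}\bigr)\le CK^{-s-1}.$$

The last inequality uses $k^3\le K^4$ and $n+4-2\sigma=2n+5-2s\le-s-1$.

Fix a finite $K^{-s-1}$-net of $\mathcal B$ for the seminorm $\sum_{|\xi|\le K}|\hat b(\xi)|$, and let $b^*$ be its element closest to $\beta$. The triangle inequality and Lemma 2 complete the proof. □

The next result shows that no strategy can exploit frequencies much larger than $\log N$.

**Proposition 6.** *Let $n\ge2$. Assume that $\Gamma\subset\Sigma=\{x:x_n\in I\}$ for a proper closed arc $I$, and that $r(x,\cdot)$ is the same for all $x\notin\Gamma$. Then $\mathcal R_N\ge C^{-1}N(\log N)^{-s-1}$ for large $N$.*

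*Proof.* Let $\chi$ be a nonzero smooth function on the circle with $0\le\chi\le1$ and with support at a distance $\rho>0$ from $I$. For a large integer $K$ and $\theta\in\{0,\pi\}$ let

$$b^\theta(x)=\varepsilon\chi(x_n)\sin(Kx_1+\theta)\,e_1,\qquad\varphi^\theta(x)=\chi(x_n)\cos(Kx_1+\theta).$$

Here $\varepsilon=c_1K^{-s}$, with $c_1>0$ so small that $b^\theta\in\mathcal B$. Note that $\varphi^\pi=-\varphi^0$. Choose a continuous $\gamma:U\to[-1,1]$ with $\gamma(e_0)=1$ and $\gamma(e_1)=-1$, and let

$$c(x,v)=\tfrac12+\tfrac12\gamma(v)\varphi^0(x).$$

*The optimal costs.* Let $\mu$ be the invariant density for $b^\theta$ under a constant control $v\in\{e_0,e_1\}$. Multiplying its stationary equation by $\mu$ and integrating gives $\|\nabla\mu\|_2\le2\varepsilon\|\mu\|_2$. By Poincaré's inequality, $\|\mu-1\|_2\le C\varepsilon$.

Let $F$ solve $(\frac12\Delta+\kappa v\cdot\nabla)F=-\varphi^\theta$. Its Fourier series shows that $K\|\nabla F\|_2$ is bounded above and below by positive constants. Also $\int F\varphi^\theta dm=\frac12\|\nabla F\|^2_2$ and $\operatorname{div}b^\theta=\varepsilon K\varphi^\theta$. Since $\int\mu L_vF\,dm=0$,

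$$\int\mu\varphi^\theta dm=\int\mu\,b^\theta\cdot\nabla F\,dm=-\frac{\varepsilon K}2\|\nabla F\|_2^2+O\Bigl(\frac{\varepsilon^2}K\Bigr).$$

Use $v=e_0$ for $\theta=0$ and $v=e_1$ for $\theta=\pi$. By (7) there is a $c_2>0$ such that

$$\lambda(b^\theta)\le\tfrac12-c_2K^{-s-1},\qquad\theta=0,\pi.\tag{18}$$

*A coupling.* Fix a strategy, continued by $v=0$ after $T_N$, and condition on its randomization. Start both systems at the same point of $\Sigma$. Divide time into segments at those sampling times at which $X\in\Sigma$. The readings in the interior of a segment all have one fixed law.

Suppose that the two systems have the same state and the same observed history at the beginning of a segment. Give them the same sampling times, interior readings, and Wiener processes $W_2,\dots,W_n$. They then have the same control, the same coordinates $X_2,\dots,X_n$, and the same segment length. Condition on all of these quantities. They are independent of $W_1$ on the segment.

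If $\chi(X_n)$ vanishes throughout the segment, use the same $W_1$. If $\chi(X_n)$ is nonzero within a time $1/K$ of either end, declare that the coupling has failed. In the remaining case let $Z_1,Z_2$ be the increments of $W_1$ over the first and last subintervals of length $1/K$, which are disjoint. Let $\vartheta$ be the value of $KX_1+\theta$ modulo $2\pi$ at the end of the first subinterval.

Given $Z_1+Z_2$, the variable $KZ_1$ is Gaussian with variance $K/2$. The conditional law of $\vartheta$ is therefore within $Ce^{-K/4}$ of the uniform law in variation, for either $\theta$. Hence the pairs $(Z_1+Z_2,\vartheta)$ of the two systems can be made equal except with probability $Ce^{-K/4}$. If they differ, declare a failure.

If they agree, use the same increments of $W_1$ between the two subintervals. There the phases $KX_1+\theta$ solve the same equation from the same initial value, so they coincide. Thus $\varphi^\theta(X)$ and $b^\theta(X)$ agree in the two systems throughout the segment. The terminal states agree as well, so the terminal readings can be taken equal and the construction continues.

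At most $N$ segments begin before $T_N$. The last of them ends at a stopping time $T^*$ with $ET^*\le N+C$. For large $K$, a failure of the first kind requires $W_n$ to oscillate by at least $\rho/2$ on some interval $[j/K,(j+2)/K]$ with $j/K\le T^*$. Each such oscillation has conditional probability at most $Ce^{-K/C}$. The total probability of failure is thus at most $CNKe^{-K/C}$. This is at most $N^{-4}$ if $K=\lceil C_3\log N\rceil$ and $C_3$ is large.

If there is no failure, then $\varphi^0(X^0)=\varphi^\pi(X^\pi)=-\varphi^0(X^\pi)$ up to time $T_N$, where the superscript of $X$ is $\theta$. The two running costs then have sum one. By the Cauchy–Schwarz inequality, the two mean total costs have sum at least

$$N-(ET_N^2)^{1/2}N^{-2}\ge N-1 .$$

By (18), one of the two regrets is at least $c_2NK^{-s-1}-1/2$. □

**Theorem 4.** *Consider Model B with a mixed sensor, the identity diffusion matrix, and a drift in the unit ball of $C^s$, where $s\ge2n+6$ is an integer. For every $\varepsilon>0$ and all large $N$,*

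$$\mathcal R_N\le N(\log N)^{-(s+1)+\varepsilon}.$$

*If in addition $n\ge2$, $\Gamma$ is contained in a proper closed slab $\{x_n\in I\}$, and $r(x,\cdot)$ is constant outside $\Gamma$, then*

$$\mathcal R_N=N(\log N)^{-(s+1)+o(1)}.$$

*Proof.* Perform the procedure of Proposition 5 and then apply $\pi_N(b^*)$. Since the cost is nonnegative, the cost up to $T_N$ is at most the total cost of these two phases. The first has mean duration at most $C\sqrt N$. The constant $H$ in (2) is uniform on $\mathcal B$, so (3) and (6) give

$$J_N^{b,\pi}(x)-N\lambda(b)\le C\sqrt N+C+CN\,E\,d(b^*,b)\le CNK^{-s-1}\log K ,$$

where $K=(\log N)^{(1-\eta)^2}$. Taking $\eta$ sufficiently small verifies the upper bound. The lower bound is Proposition 6. □

## 6. Some other observation structures

Proposition 2 and Theorem 1 use the observations only through the moments $E\prod_ir(X(t_i),B_i)$. They therefore hold for any observation scheme that determines these moments, for example the continuous observation of $X$ while it is in $\Gamma$.

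The proofs do use readings at arbitrarily close times and rapid switching of the control. They do not cover equally spaced readings, as in Model III of [4], or noncompact state spaces. The exponent in Theorem 4 has not been determined here for small $s$ or for sensors that are not mixed, and no claim of computational efficiency is made for the strategies.
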